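# AN ORDINAL CRITERION FOR THE SETTLEMENT OF COMPETITION UNDER ACT-CONDITIONAL BAYESIAN LEARNING

Claude

*Autonomous unpublished manuscript*

We study a repeated finite game whose players suspect that their decisions leak to their opponents, and who therefore hold a separate Dirichlet prior for each of their own actions. Returns are bounded and subject to independent, nondegenerate shocks. For two players with any number of actions, play settles almost surely on a single outcome, whatever the priors, discount factors and shock distributions, if and only if the players' rankings of the outcomes contain no cycle of opposed interests, called a *feud*. Play also settles in a class of $N$-player games that includes Cournot oligopoly. In $2\times2$ games and two-person constant-sum games, play that does not settle almost surely has no limiting outcome frequencies. In $2\times2$ feuds, an optimism bonus of iterated-logarithm size restores convergence with high probability from suitable priors. We find the critical constant and identify the limits as dependency equilibria.
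(GAMES—NONCOOPERATIVE; DECISION ANALYSIS—SEQUENTIAL; BANDIT PROBLEMS)

## 1. Introduction

Decision analysis ordinarily keeps acts and states apart: the probabilities that a decision maker assigns to the states are the same whichever act he contemplates. When the state is a competitor's move, he may not believe this. Plans leak, and a manager who has seen his price cuts matched may hold one forecast for the case in which he cuts and another for the case in which he does not. Such states are called act-conditional [19].

Eliashberg [5] studied repeated $2\times2$ games between Bayesian competitors whose states are act-*un*conditional. He asked how much of an industry's evolution can be forecast from ordinal preferences alone, and how realized performance compares with the predictions of game theory. His model is a form of fictitious play, whose action frequencies approach equilibrium in two-person zero-sum games [15] and in nondegenerate $2\times2$ games [12]. He closed by asking what would change if the players believed in "information leaks."

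A player with act-conditional beliefs faces what he takes to be a multi-armed bandit. Against nature, such a player eventually stays with one action [3], [16]. Against another such player the matter is less clear, since each change of action alters the other's returns and may provoke a further change.

This paper answers Eliashberg's question for games whose returns are subject to independent shocks. The main result is that, in a two-person game of any size, ordinal preferences decide exactly whether settlement is guaranteed for all priors and shock distributions. The only obstacle is a cycle of outcomes whose better half, for each player, is the other's worse half. Cardinal returns determine how fast a conflict along such a cycle escalates.

The classical convergence results are also reversed. In $2\times2$ and two-person constant-sum games, the outcome frequencies of act-conditional Bayesians almost surely do not converge to a mixed equilibrium. For the $2\times2$ games in which conflict can persist, we determine how much optimism about little-used actions makes a completely mixed limit possible.

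The model and related work are described in §2. The results are stated and proved in §3. In §4 we apply them to one of Eliashberg's industries and to two other games, and §5 lists the questions that remain.

## 2. The Competitive Situation and the Act-Conditional Model

There are $N$ players. Each has a finite set of at least two actions, and these sets are disjoint. An *outcome* $s$ is a set containing one action of each player. At plays $t=1,2,\dots$ the players choose simultaneously, producing $s_t$. Given the past and $s_t=s$, the returns $X^1_t,\dots,X^N_t$ are independent. The law of $X^i_t$ depends only on $i$ and $s$, and has bounded support, positive variance and mean $u^i(s)$.

We call $u$ the *game* and these laws the *return laws*. If action $a$ belongs to player $i$, we write $u_a$ for $u^i$, and likewise for other quantities. The past at time $t$ is understood to include the choice $s_{t+1}$.

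A player does not know the return laws. For each of his actions $a$, he regards the states that accompany $a$ (the opponents' moves and the shocks) as a random sample from an unknown distribution peculiar to $a$. He gives these distributions independent Dirichlet priors, which induce Dirichlet priors on his returns. The prior for $a$ is thus specified by a measure of bounded support, with total weight $n_0(a)>0$ and mean $Q_0(a)$. Each use of $a$ adds a unit mass at the observed return, and the normalized measure is his forecast of the next return [2]. With two possible returns this is the beta model. After $t$ plays,

$$n_t(a)=n_0(a)+\#\{\tau\le t: a\in s_\tau\},\qquad n_t(a)Q_t(a)=n_0(a)Q_0(a)+\sum_{\tau\le t,\ a\in s_\tau}X^i_\tau .$$

An *open set of priors* will mean a nonempty open set of values of the parameters $n_0(a),Q_0(a)$.

A *Bayesian player* has a discount factor $\delta\in[0,1)$ and uses at play $t+1$ an action with the largest Gittins index $I_t(a)$. This is optimal under his beliefs [9]. If $Y_1,Y_2,\dots$ are the future returns of $a$ as he forecasts them, then

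$$I_t(a)=\sup_{\tau\ge1}\frac{E\sum_{k=0}^{\tau-1}\delta^kY_{k+1}}{E\sum_{k=0}^{\tau-1}\delta^k},$$

where $\tau$ ranges over stopping times. Ties may be broken in any way. A *myopic* player has $\delta=0$ and $I_t=Q_t$. We call $P_t(a)=n_t(a)(I_t(a)-Q_t(a))$ the *premium*.

**LEMMA 1.** *For a Bayesian player, $|P_t(a)|\le C$ and $|P_{t+1}(a)-P_t(a)|\le C/n_t(a)$. The constant depends only on $\delta$ and on a bound for the returns and the prior supports.*

PROOF. Write $n,Q$ for the current parameters. The forecast mean of $Y_{k+1}$ given $Y_1,\dots,Y_k$ is $Q+\sum_{j\le k}(Y_j-Q)/(n+k)$. Hence

$$P=\sup_\tau\frac{E\sum_{k<\tau}\delta^k\frac{n}{n+k}\sum_{j\le k}(Y_j-Q)}{E\sum_{k<\tau}\delta^k}.$$

The $k$th term of the numerator is $O(k\delta^k)$ and the denominator is at least 1, which gives the first bound. One more observation changes $Q$ and $n/(n+k)$ by $O(1/n)$. It changes each successive forecast by at most $1/n$ in total variation, and hence the law of $(Y_1,\dots,Y_k)$ by at most $k/n$. Numerator and denominator therefore change by $O(1/n)$, uniformly in $\tau$. ∎

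An action or outcome is *recurrent* if it occurs infinitely often. Play *settles* if $s_t$ is eventually constant. The *level* $\ell^i_t$ is the second largest of player $i$'s indices, counted with multiplicity.

**LEMMA 2.** *Suppose that a player always uses an action of largest index, that his indices are bounded, and that only the index of the action used changes. Then $\ell^i_t$ decreases to a limit $\theta^i$, and $I_t(a)\ge\theta^i$ for all $t$ and all his recurrent actions $a$. If $a\notin s_t\cap s_{t+1}$, then $I_t(a)\le\ell^i_{t-1}$.*

PROOF. The actions not used at play $t+1$ have indices at most $\ell_t^i$ and keep them. This gives $\ell^i_{t+1}\le\ell^i_t$ and the last assertion. A recurrent action keeps the index $I_t(a)$ until its next use. At that time its index is the largest, and so is at least $\theta^i$. ∎

Let $c_t(s)$ count the occurrences of $s$, so that $c_t/t$ is the vector of *outcome frequencies*. Let $M_t(a)$ be the sum of the shocks $X^i_\tau-u^i(s_\tau)$ over the uses of $a$ up to time $t$. The *surplus* of $a$ is

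$$W_t(a)=n_t(a)(Q_t(a)-\theta_a)=W_0(a)+\sum_{s\ni a}c_t(s)(u_a(s)-\theta_a)+M_t(a).\tag{2.1}$$

For Bayesian players, Lemmas 1 and 2 give

$$\inf_tW_t(a)>-\infty,\qquad W_t(a)=o(t)\ \text{ along the times with }a\notin s_t\cap s_{t+1}.\tag{2.2}$$

Let $R^i_t$ be player $i$'s average realized return. Summing (2.2) over his actions shows that

$$\liminf R^i_t=\theta^i\quad\text{if player } i \text{ changes action infinitely often.}\tag{2.3}$$

We shall use two results of Freedman [6]. Put $\varphi(v)=(2v\log\log(v+3))^{1/2}$. Let $S_t$ be a martingale with $S_0=0$, increments bounded by $K$, and sum of conditional variances $V_t$. Then, for $x,y>0$,

$$\Pr\{S_t\ge x\text{ and }V_t\le y\text{ for some }t\}\le\exp\Big(-\frac{x^2}{2(y+Kx)}\Big),\tag{2.4}$$

$$\limsup S_t/\varphi(V_t)=1\quad\text{almost surely on }\{V_t\to\infty\}.\tag{2.5}$$

In particular, $M_t(a)=O(\varphi(t))$ almost surely.

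Several parts of this model have appeared elsewhere. Choosing the action with the best own-payoff assessment is the rule of Sarin and Vahid [18], which Sarin [17] applied to the Prisoner's Dilemma. Settlement of a single greedy decision maker is proved in [23]. Collusion between independent bandit algorithms in games of the Prisoner's Dilemma type is studied in [4], [10]. Abbadi, Laraki and Mertikopoulos [1] examine what ordinal preferences predict about online learning, using the graph of unilateral deviations.

As for technique, the falling level resembles Weber's prevailing charge [22], and the surplus is the cumulative satisfaction index of Gilboa and Schmeidler [8]. Geometrically lengthening cycles governed by a product of ratios are familiar from fictitious play in larger games [7], [20]. We know of no earlier settlement criterion for general games between such Bayesian players.

## 3. Analysis of Settlement and Posterior Performance

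Consider a two-person game. Let $a_1,\dots,a_{2m}$, with $m\ge2$, be distinct actions belonging alternately to the two players. Put $s_k=\{a_k,a_{k+1}\}$, with subscripts read modulo $2m$. We call this cycle a **feud** if one player strictly prefers every odd-numbered $s_k$ to every even-numbered one, and the other strictly prefers every even-numbered $s_k$ to every odd-numbered one. Whether a feud exists depends only on the two rankings of the outcomes.

Reversing the cycle if necessary, we may suppose that the owner of $a_k$ prefers $s_{k-1}$ to $s_k$. His good and bad returns from $a_k$ are

$$g_k=u_{a_k}(s_{k-1}),\qquad b_k=u_{a_k}(s_k).$$

For a pair $\theta=(\theta^1,\theta^2)$, write $\theta_k$ for $\theta_{a_k}$. The *rectangle* of the feud is the nonempty open set on which $b_k<\theta_k<g_k$ for all $k$. On it we define

$$r_k(\theta)=\frac{g_k-\theta_k}{\theta_k-b_k},\qquad \rho(\theta)=\prod_{k=1}^{2m}r_k(\theta).$$

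The *multiplier* $\rho$ is strictly decreasing in each coordinate and tends to infinity at the lower edges of the rectangle, where we set $\rho=\infty$. Thus every feud has points of its rectangle with $\rho>1$.

**PROPOSITION 1.** *Let $u$ be a finite two-person game.*

(a) *For any return laws and any two Bayesian players, almost surely either play settles, or there is a feud of recurrent outcomes for which the limiting levels satisfy $b_k\le\theta_k<g_k$ for all $k$ and $\rho(\theta)>1$.*

(b) *Let $\bar\theta$ lie in the rectangle of a feud, with $\rho(\bar\theta)>1$. There are two-point return laws with means $u$ having the following property. For each $\epsilon>0$ there is an open set of priors from which myopic players, with probability at least $1-\epsilon$, go around the feud forever. On this event their limiting levels are $\bar\theta$, and the ratio of the lengths of successive rounds tends to $\rho(\bar\theta)$.*

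**COROLLARY 1.1.** *In a finite two-person game, Bayesian play settles almost surely for all return laws, priors and discount factors if and only if the game contains no feud.*

The proof of (a) rests on two lemmas, both valid for any number of Bayesian players.

**LEMMA 3.** *Almost surely, for every nonempty set $S$ of recurrent actions and all weights $\lambda_a>0$, some recurrent outcome $s$ satisfies*

$$\sum_{a\in S\cap s}\lambda_a(u_a(s)-\theta_a)>0 .$$

*In particular, each recurrent action $a$ belongs to a recurrent outcome $s$ with $u_a(s)>\theta_a$.*

PROOF. Fix $S$, work on the event that its actions are recurrent, and put $V_t=\sum_{a\in S}n_t(a)$. Let $\sigma^2>0$ be the smallest variance of a return law. For positive rational weights $\mu_a$, independence of the shocks shows that the conditional variances of $\sum\mu_aM_t(a)$ add up to at least $\sigma^2(\min\mu_a)^2(V_t-V_0)$. By (2.5), almost surely,

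$$\liminf_t\ \sum_{a\in S}\mu_aM_t(a)/\varphi(V_t)\le-\sigma\min\mu_a .$$

Also by (2.5), each $M_t(a)$ with $a\in S$ is $O(\varphi(V_t))$. The inequality therefore extends by approximation to all positive weights simultaneously.

If the conclusion failed for $\lambda$, then (2.1) would give $\sum\lambda_aW_t(a)\le C+\sum\lambda_aM_t(a)$ for some finite $C$. The right side is unbounded below, contrary to (2.2). ∎

**LEMMA 4.** *Almost surely, if a recurrent outcome $s$ has $u^i(s)>\theta^i$ for every $i$, then play settles at $s$.*

PROOF. Fix $s$ and rationals $z^i$ and $\epsilon>0$ with $z^i+\epsilon<u^i(s)$. Call $t$ favorable if $s_{t+1}=s$, all $\ell^i_t<z^i$, and the weights of the actions in $s$ are so large that Lemma 1 bounds all later changes of their premiums by $\epsilon$.

At such a time $n(a)(I(a)-\ell^i_t)\ge0$ for player $i$'s action $a\in s$. Each further use of $a$ adds more than $X^i-z^i-\epsilon$ to this quantity. While $s$ is repeated, the amounts $X^i-z^i-\epsilon$ are the steps of $N$ independent random walks with positive drifts. With a probability $\eta>0$ that does not depend on $t$, all these walks stay nonnegative forever, and then nobody changes action.

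The conditional probability of settling at $s$ is thus at least $\eta$ at each favorable time. By Lévy's zero-one law, play almost surely settles at $s$ if there are infinitely many such times. Under the hypothesis this is so for some rational $z,\epsilon$. ∎

PROOF OF PROPOSITION 1(a). Suppose that play does not settle. Form a directed graph on the recurrent actions, with an arc $a\to a'$ when $s=\{a,a'\}$ is recurrent and $u_{a'}(s)>\theta_{a'}$. By Lemma 4 we then have $u_a(s)\le\theta_a$. Give the arc the ratio

$$\frac{u_{a'}(s)-\theta_{a'}}{\theta_a-u_a(s)}\in(0,\infty].$$

There are no cycles of length two. Every simple directed cycle is therefore a feud with $b_k\le\theta_k<g_k$, and the product of its ratios is $\rho(\theta)$.

By Lemma 3 an arc enters every vertex. Choose a strongly connected component $S$ that no arc enters from outside. It contains a cycle, and each of its arcs lies on a simple cycle. Suppose that all these cycles have product at most 1. Then all ratios within $S$ are finite. Let $\lambda_a$ be the largest product of ratios along a walk in $S$ starting from $a$, the empty walk having product 1. This is finite and positive, and $\lambda_a\ge(\text{ratio})\cdot\lambda_{a'}$ for each arc $a\to a'$ in $S$. Equivalently,

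$$\lambda_a(u_a(s)-\theta_a)+\lambda_{a'}(u_{a'}(s)-\theta_{a'})\le0 .$$

Now let $s$ be any recurrent outcome. If some $a'\in S\cap s$ has $u_{a'}(s)>\theta_{a'}$, then the corresponding arc lies in $S$, and the sum in Lemma 3 is nonpositive by the last inequality. Otherwise every term of that sum is nonpositive. This contradicts Lemma 3. ∎

PROOF OF PROPOSITION 1(b). The difficulty is to make each player take up his actions in the right order, since a wrong choice might produce an outcome that satisfies both.

Myopic play is unaffected by positive affine changes of scale, so assume that $\bar\theta=0$ and all $|u^i(s)|<1$. Let the return take values in $\{0,1\}$ if its mean is positive, in $\{-1,0\}$ if it is negative, and in $\{-1,1\}$ if it is zero. In this proof $W$ denotes $nQ$.

Write $\rho,r_j$ for their values at $\bar\theta$, and put $z=\rho^{1/(2m)}>1$. For large $T$ and all integers $j$, define

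$$d_0=T,\qquad d_j=r_jd_{j-1},\qquad \nu_j=\frac{\rho}{\rho-1}(d_{j-1}+d_j),\qquad w_j=\gamma z^{-j}\nu_j/T .$$

Then $\nu_j=\nu_{j-2m}+d_{j-1}+d_j$. The sequence $w_j$ has period $2m$ and does not depend on $T$. Fix $\gamma>0$ so small that all $w_j<z^{-2m}$. Let $H_1=\lceil g_1d_0\rceil$, and take the priors

$$n_0(a_1)=\nu_{1-2m}+d_0,\qquad W_0(a_1)=w_1+H_1,$$

$$n_0(a_j)=\nu_{j-2m},\qquad W_0(a_j)=w_j\qquad(2\le j\le 2m).$$

All other actions receive negative prior means.

We first describe the intended path. In phase $j\ge1$, the outcome $s_j$ is repeated until the owner of $a_j$ has received $H_j$ returns equal to $-1$. Let $L_j$ be the length of this phase, with $L_0=d_0$. Let $H_{j+1}$ be the number of returns equal to 1 that the other player receives during it. Thus $a_j$ is used in phases $j-1$ and $j$, and at the end of this run $W(a_j)$ is *exactly* $w_j$.

Generate the returns of each phase from two fresh independent sequences. By Kolmogorov's inequality, the following holds with probability $1-O(\sum_{j\ge1} d_j^{-1/2})=1-O(T^{-1/2})$: for every $j$, all partial sums of at most $2d_j$ terms of the two sequences for phase $j$ are within $d_j^{3/4}$ of their means.

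On this event we argue by induction. Suppose that $L_{j-1}\le\frac32d_{j-1}$. Then $H_j=g_jL_{j-1}+O(d_j^{3/4})$. Since $g_jd_{j-1}=|b_j|d_j$, it follows that $L_j\le2d_j$ and $|b_j|L_j=H_j+O(d_j^{3/4})$. Hence

$$L_j/d_j=L_{j-1}/d_{j-1}+O(d_j^{-1/4}).$$

The errors sum to $O(T^{-1/4})$, so the induction continues. Moreover, $L_j/d_j$ converges and equals $1+O(T^{-1/4})$ uniformly in $j$. The first return of 1 in phase $j$ arrives within $O(d_j^{3/4})$ plays.

It remains to check that myopic players follow this path. The following values are correct up to factors $1+O(T^{-1/4})$.

- During the run of $a_j$, its owner's other feud actions are $a_k$ for $k=j-2,j-4,\dots,j-2m+2$. Their assessments are $w_k/\nu_k\le\gamma z^{2m-2-j}/T$.
- Until its first return of 1, the action $a_j$ has assessment $w_j/\nu_{j-2m}=\gamma z^{2m-j}/T$. This stage is absent for $j=1$.
- From then until the run ends, $W(a_j)\ge1$, so its assessment is at least $1/\nu_j>\gamma z^{2m-j}/T$.

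Since $z^2>1$, the action $a_j$ is its owner's unique best action throughout its run when $T$ is large. The same margin allows small changes in all the prior parameters. The idle feud actions have positive assessments tending to zero, so the limiting levels are zero. Finally, $L_{j+2m}/L_j\to\rho$. ∎

Each step from $s_k$ to $s_{k+1}$ in a feud is a strict improvement for the player who moves. Hence Eliashberg's Classes (i) and (ii) contain no feuds. In his Class (iii), each player has six admissible strict rankings, four of which put his two best-reply outcomes on top. The four rotations of the cycle act freely on the pairs of rankings, so $16/4=4$ of the $36/4=9$ games in this class are feuds. Play therefore always settles in 74 of the 78 games of Rapoport and Guyer [14].

The final outcome need not be a Nash equilibrium, since an action may remain underrated forever.

The same two lemmas apply to industries with more than two firms.

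**PROPOSITION 2.** *Let there be any number of Bayesian players. Suppose that some function $\Psi$ on outcomes has the following property: if player $i$ uses the same action in $s$ and $s'$, and $\Psi(s)\ge\Psi(s')$, then $u^i(s)\ge u^i(s')$. Then play settles almost surely.*

PROOF. Let $s$ maximize $\Psi$ over the recurrent outcomes. By Lemma 3, each $a\in s$ belongs to a recurrent $s'$ with $u_a(s')>\theta_a$. Therefore $u_a(s)>\theta_a$, and Lemma 4 applies. ∎

For Cournot competition with nonincreasing inverse demand and arbitrary costs, take $\Psi$ to be minus total output. For logit price competition with prices at or above constant unit costs, take minus the sum of the products' attractions. For identical interests, take the common return.

We turn to posterior performance when play does not settle.

**PROPOSITION 3.** *For two Bayesian players, the following hold almost surely on the event that play does not settle.*

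(a) *If $u^1+u^2$ is a constant $u_0$, then*

$$\liminf R^1_t=\theta^1<u_0-\theta^2=\limsup R^1_t .$$

*In particular, the outcome frequencies do not converge.*

(b) *If the game is $2\times2$, the outcome frequencies do not converge. If, in addition, $\theta$ lies in the open rectangle, then play eventually consists of long runs of $s_1,s_2,s_3,s_4$ in cyclic order, separated by $o(t)$ plays. Each long run multiplies the count of its outcome by $\rho(\theta)+o(1)$, and neither player's average return converges.*

PROOF. (a) The feud of Proposition 1(a) has an arc with ratio greater than 1. At the corresponding outcome $u^1+u^2>\theta^1+\theta^2$. Both players change action infinitely often and $R^1_t+R^2_t\to u_0$, so (2.3) gives the result.

(b) The four outcomes form a feud, and (2.1) becomes

$$W_t(a_k)=(g_k-\theta_k)c_t(s_{k-1})-(\theta_k-b_k)c_t(s_k)+o(t).\tag{3.1}$$

If $c_t/t\to p$, then (2.2) gives $(g_k-\theta_k)p(s_{k-1})=(\theta_k-b_k)p(s_k)$ for every $k$. If one right side vanished, then $p(s_{k-1})$ and in turn all of $p$ would vanish. We may therefore multiply the four equations and cancel, obtaining $\rho(\theta)=1$. This contradicts Proposition 1(a).

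Now let $\theta$ lie in the rectangle. By (2.2) and (3.1), $c_t(s_k)\le r_kc_t(s_{k-1})+o(t)$, so all four counts are of order $t$. Put

$$y_k=r_kc_t(s_{k-1})/c_t(s_k).$$

These numbers determine the frequencies, and their product is $\rho$. By (2.2), $y_k\ge1-o(1)$ always, and $y_k=1+o(1)$ when $a_k\notin s_t\cap s_{t+1}$. Let $\pi_k$ be the distribution for which $y_k=\rho$ and the other three equal 1.

At a late time with $s_{t+1}\ne s_t$, at least three of the $y$'s are $1+o(1)$. The frequencies are thus $\pi_k+o(1)$ for some $k$, and $a_k\in s_{t+1}$. There are two possibilities for the next run.

- A run of $s_{k-1}$ lowers $y_{k-1}$. It must have length $o(t)$ and end near $\pi_k$.
- A run of $s_k$ changes only $y_k$ and $y_{k+1}$. Either it has length $o(t)$ and ends near $\pi_k$, or it multiplies $c_t(s_k)$ by $\rho+o(1)$ and ends near $\pi_{k+1}$.

A succession of runs that begin and end near $\pi_k$ adds nothing to $c_t(s_{k+1})$, while the frequency of $s_{k+1}$ remains $\pi_k(s_{k+1})+o(1)$. Their total length is therefore $o(t)$. This proves the description of play. At $\pi_k$ the surplus of $a_k$ is a positive multiple of $t$, so its owner's average return has upper limit greater than $\theta_k$. Now apply (2.3). ∎

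In a $2\times2$ feud, escalation does not depend on specially chosen shocks or on myopia.

**PROPOSITION 4.** *In a $2\times2$ feud, fix any return laws and discount factors, any $\bar\theta$ in the rectangle with $\rho(\bar\theta)>1$, and $\epsilon>0$. There is an open set of priors from which, with probability at least $1-\epsilon$, Bayesian play does not settle and each limiting level is within $\epsilon$ of the corresponding coordinate of $\bar\theta$.*

We shall prove this together with our last result, which asks how much optimism prevents escalation. A *$\kappa$-optimist*, for $\kappa\ge0$, uses the index

$$I_t(a)=Q_t(a)+\kappa\varphi(n_t(a))/n_t(a).$$

Bonuses of this order are used for single decision makers in [11]. Lemma 2 applies to such a player.

In a $2\times2$ feud, call the set $\{\rho=1\}$ in the rectangle the *equilibrium curve*. Each $\theta$ on it determines a distribution $p=p_\theta$ through $p(s_k)=r_k(\theta)p(s_{k-1})$. These are exactly the completely mixed distributions under which each player's conditional expected return is the same for both of his actions. They are thus the completely mixed *dependency equilibria* of Spohn [21]; see also [13]. The mixed Nash equilibrium is one of them.

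Write $p(a_k)=p(s_{k-1})+p(s_k)$, and let $\sigma_k^2(s)$ be the variance of the return at $s$ to the owner of $a_k$. Define

$$\lambda_k=\frac1{p(s_k)(\theta_k-b_k)}=\frac1{p(s_{k-1})(g_k-\theta_k)},\tag{3.2}$$

$$v^2=\sum_k\lambda_k^2\sum_{s\ni a_k}p(s)\sigma_k^2(s),\qquad \Lambda=\sum_k\lambda_k\sqrt{p(a_k)},\qquad \kappa^*(\theta)=v/\Lambda .$$

**PROPOSITION 5.** *Let two $\kappa$-optimists play a $2\times2$ feud, with any return laws.*

(a) *Almost surely, if the outcome frequencies converge to a completely mixed distribution, then $\theta$ lies on the equilibrium curve, the limit is $p_\theta$, and $\kappa\ge\kappa^*(\theta)$.*

(b) *Let $\bar\theta$ lie on the curve, with $\kappa>\kappa^*(\bar\theta)$, and let $\epsilon>0$. There is an open set of priors from which, with probability at least $1-\epsilon$, the frequencies converge to $p_\theta$ for some $\theta$ on the curve within $\epsilon$ of $\bar\theta$.*

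PROOF OF PROPOSITION 5(a). By Lemma 2, $W_t(a_k)=o(t)$ along the times when $a_k$ is idle. Equation (3.1) then shows that $\theta$ lies on the curve and that the limit is $p_\theta$. By (3.2), the counts cancel from the weighted sum of the equations (2.1). Since $I_t(a_k)\ge\theta_k$, we obtain

$$\sum_k\lambda_kM_t(a_k)+O(1)=\sum_k\lambda_kW_t(a_k)\ge-\kappa\sum_k\lambda_k\varphi(n_t(a_k))=-(\kappa\Lambda+o(1))\varphi(t).$$

The left side divided by $\varphi(t)$ has lower limit $-v$. To see this, apply (2.5) to rational weights and approximate, as in Lemma 3. Hence $v\le\kappa\Lambda$. ∎

The two remaining proofs share a construction. Fix $\bar\theta$ in the rectangle and $\eta>0$ with $b_k+3\eta<\bar\theta_k<g_k-3\eta$. Fix also a completely mixed distribution $\pi$ and a large integer $T$. From now on $o(1)$ refers to $T\to\infty$, uniformly in $t\ge T$.

Start the clock at $T$ with $M_T=0$ and fictitious counts $c_T=T\pi$, to which actual plays are added. Take any priors, supported in a fixed large interval, for which $n_T(a_k)$ and $n_T(a_k)Q_T(a_k)$ are within 1 of the denominator and numerator of $q_k(T)$, where

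$$q_k(t)=\frac{g_kc_t(s_{k-1})+b_kc_t(s_k)}{c_t(s_{k-1})+c_t(s_k)} .$$

This is an open set of priors, and

$$I_t(a_k)=q_k(t)+\frac{M_t(a_k)+P_t(a_k)+O(1)}{n_t(a_k)}.\tag{3.3}$$

The function

$$\Phi(x)=\sum_{k=1}^4\log\frac{x_k-b_k}{g_k-x_k}$$

is strictly increasing in each variable. For a pair $\theta$ we write $\Phi(\theta)=\Phi(\theta_1,\dots,\theta_4)=-\log\rho(\theta)$. Since $(q_k-b_k)/(g_k-q_k)=c_t(s_{k-1})/c_t(s_k)$, we have the identity

$$\Phi(q(t))=0.\tag{3.4}$$

The martingale $\sum_\tau\Delta M_\tau(a)/n_\tau(a)$ has variance $O(1/T)$. Kolmogorov's inequality and summation by parts give $\sup_t|M_t(a)|/n_t(a)\le T^{-1/4}$ with probability $1-o(1)$. We work on this event, on which $I_t(a_k)=q_k(t)+o(1)$.

Call $t$ *regular* if $|\ell^i_t-\bar\theta^i|\le\eta$ for both players. A level is now the smaller of two indices, so at a regular time $q_k\ge b_k+\eta$. All the ratios $c_t(s_{k-1})/c_t(s_k)$ are then bounded below. Hence, for a constant $c_0>0$,

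$$c_t(s)\ge c_0t\quad\text{for every }s.\tag{3.5}$$

Consequently there is a constant $K\ge1/c_0$ such that, after a regular time $t\ge U\ge T$, each play moves an index by at most $K/U$. For large $T$, each play also moves a premium by at most $\eta$.

We divide time into *blocks* $[U,2U]$, with $U=2^jT$, and divide the blocks into *windows*. For a window starting at $t$, consider the four sums

$$\sum_{t<\tau\le t',\ s_\tau=s_{k-1}}\big(X_\tau-\bar\theta_k-2\eta\big),$$

where $X_\tau$ is the return to the owner of $a_k$. Let $D\ge0$ be the largest negative part of these sums as $t'$ ranges over the window. The terms are bounded and have conditional means at least $\eta$. For a small fixed $\beta>0$, the exponential of $-\beta$ times each sum is therefore a supermartingale, and

$$\Pr\{D>x\mid\text{the past at }t\}\le4e^{-\beta x}.\tag{3.6}$$

**LEMMA 5.** *Suppose that a window of at most $w$ plays in block $[U,2U]$ starts at a regular time $t$, at which one player's indices differ by more than $Kw/U$. Then neither level falls by more than $K(1+D)/U$ during the window.*

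PROOF. That player keeps his action and his level throughout the window. The other player, with initial level $\ell$, has an action $a_k$ whose mean return against this action is $g_k$. The quantity $n(a_k)(I(a_k)-\ell)$ starts nonnegative, and each use of $a_k$ adds at least $X-\bar\theta_k-2\eta$ to it. Thus $I(a_k)\ge\ell-KD/U$ throughout. His other action is used only when its index is at least $I(a_k)$, and that index then falls by at most $K/U$. ∎

PROOF OF PROPOSITION 4. Let $\pi$ be the distribution $\pi_1$ from the proof of Proposition 3, computed at $\bar\theta$. Then $q_1(T)>\bar\theta_1$ and $q_k(T)=\bar\theta_k$ for $k=2,3,4$, so $\ell_T=\bar\theta+o(1)$. Choose $\eta<\epsilon$ so small that $\rho(\bar\theta+(3\eta,3\eta))>1$.

By (3.4), at every time some $q_k$ exceeds $\bar\theta_k+3\eta$. At a regular time, therefore, one player's indices differ by more than $\eta$. Cut each block into a bounded number of windows of length at most $\eta U/K$. By (3.6), the sum of $K(1+D)/U$ over all windows has expectation $O(1/T)$, and so is less than $\eta/2$ with probability $1-o(1)$.

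On that event, Lemma 5 and induction over the windows show that every time is regular. By (3.5), play does not settle. ∎

PROOF OF PROPOSITION 5(b). Take $\pi=p_{\bar\theta}$, and evaluate $\lambda_k,v,\Lambda$ at $\bar\theta$. Put $h(t)=\varphi(t)/t$ and $Z_t=\Phi(\ell_t)$, with $Z_t=-\infty$ if the levels have left the rectangle. The sequence $Z_t$ is nonincreasing. We shall show that it stays nonnegative.

Since $q_k(T)=\bar\theta_k$, equation (3.3) shows that each $\ell^i_T-\bar\theta^i$, and hence $Z_T$, is positive and of exact order $h(T)$. Levels only fall, so $Z_t\ge0$ implies $\ell_t=\bar\theta+o(1)$. In that case all $q_k(t)\ge\bar\theta_k-o(1)$, and (3.4) forces

$$q_k(t)=\bar\theta_k+o(1),\qquad c_t/t=\pi+o(1).\tag{3.7}$$

Choose $v<v_1<v_2<\kappa\Lambda$ and $\zeta>1$ with $\zeta v_1^2<v_2^2$. While $Z_t\ge0$, the conditional variances of $\sum\lambda_kM_t(a_k)$ add up to at most $v_1^2t$. Apply (2.4) to the negative of this martingale, with $x=v_2\varphi(T\zeta^j)$ and $y=v_1^2T\zeta^{j+1}$ for $j\ge0$. The resulting bounds are at most $(\log (T\zeta^j))^{-1-\alpha}$ for some $\alpha>0$, and their sum is $o(1)$. The same argument, with a larger constant, applies to each $\pm M_t(a_k)$. Thus, with probability $1-o(1)$,

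$$\sum_k\lambda_kM_t(a_k)\ge-v_2\varphi(t)\quad\text{and}\quad|M_t(a_k)|\le C\varphi(t)\qquad\text{whenever }Z_t\ge0.\tag{3.8}$$

By (3.2), the $k$th partial derivative of $\Phi$ at $\bar\theta$ is $\lambda_k\pi(a_k)$. The mean value theorem, with (3.3), (3.4), (3.7) and (3.8), now gives

$$\Phi(I_t)=\frac1t\sum_k(\lambda_k+o(1))\big(M_t(a_k)+\kappa\varphi(n_t(a_k))+O(1)\big)\ge(\kappa\Lambda-v_2-o(1))h(t).$$

Fix $c_1>0$ such that $Z_T>c_1h(T)$, and such that $\Phi(I_t)\ge2c_1h(t)$ whenever $Z_t\ge0$. If $0\le Z_t\le c_1h(t)$, then $\Phi(I_t)-\Phi(\ell_t)\ge c_1h(t)$. For such a $t$ in block $[U,2U]$, one player's indices must therefore differ by more than $c_2h(U)$, where $c_2>0$ is a constant.

Cut each block into $O(1/h(U))$ windows of length at most $\xi Uh(U)$, for a fixed $\xi<c_2/K$. Call a window *low* if $Z_t\le c_1h(t)$ at its starting time $t$. For windows that start with $Z_t\ge0$ we have two bounds.

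- In any window the levels fall by at most $K\xi h(U)$. Taking $\xi$ small, we ensure that $Z$ falls by at most $\frac12c_1h(t)$.
- In a low window Lemma 5 applies, and $Z$ falls by $O((1+D)/U)$.

By (3.6), the variables $D$ have bounded conditional means and variances. Chebyshev's inequality shows that the sum of $1+D$ over the windows of a block is $O(1/h(U))$, except with probability $O(h(U))$. With probability $1-o(1)$ this holds in all blocks. The second bound, summed over all windows from block $[U,2U]$ onward, is then

$$\sum_{j\ge0}O\Big(\frac1{\varphi(2^jU)}\Big)=O\Big(\frac{h(U)}{\log\log U}\Big).$$

For large $T$ this is at most $\frac14c_1h(t)$ for every $t\in[U,2U]$.

Consider a window that starts with $Z\ge0$. Let $t_0$ be the starting time of the latest window, up to and including this one, that is not low. Such a window exists, because the first is not low. At the end of the present window,

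$$Z\ge c_1h(t_0)-\tfrac12c_1h(t_0)-\tfrac14c_1h(t_0)>0 .$$

By induction $Z_t\ge0$ for all $t$.

Finally, fix $T$ and let $t\to\infty$. We have $\Phi(\theta)\ge0$. By (3.3), (3.5) and (3.8), $\liminf q_k(t)\ge\theta_k$ for each $k$. Since $\Phi(q(t))=0$ and $\Phi$ is strictly increasing, it follows that $\Phi(\theta)=0$ and $q_k(t)\to\theta_k$. Hence $c_t/t\to p_\theta$. For large $T$, the point $\theta$ is within $\epsilon$ of $\bar\theta$. ∎

REMARK. If one player has only two actions, every feud is a $2\times2$ subgame. Giving the remaining actions very low priors and applying Proposition 4, we see that Corollary 1.1 then holds for each fixed choice of return laws and discount factors.

## 4. Illustrative Examples

EXAMPLE 1. Consider Industry (1) of [5], in which an entrant chooses the row and a market leader chooses the column. We read its entries as mean returns.

| | Defend | Status quo |
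|---|---|---|
| **Status quo** | $s_3$: 40, 20 | $s_4$: 20, 40 |
| **Attack** | $s_2$: 30, 30 | $s_1$: 80, 10 |

With act-unconditional beliefs, Eliashberg finds cycles whose lengths grow linearly, and action frequencies that converge to the Nash equilibrium. The equilibrium returns are $(260/7,\,25)$.

This game is a feud, with rectangle $(30,40)\times(20,30)$ and multiplier

$$\rho(\theta)=\frac{(40-\theta^1)(80-\theta^1)}{(\theta^1-20)(\theta^1-30)}\cdot\frac{(30-\theta^2)(40-\theta^2)}{(\theta^2-20)(\theta^2-10)} .$$

At $\theta=(35,25)$ we have $\rho=3$. With these limiting levels, each round is eventually about three times as long as the last. The frequencies of $(s_1,s_2,s_3,s_4)$ travel around the quadrilateral with vertices proportional to

$$(1,9,9,3),\quad(1,3,3,1),\quad(1,9,3,1),\quad(1,9,9,1).$$

The entrant's average return swings forever between 35 and 38.75, and the leader's between 25 and $190/7$. By Proposition 4, behavior arbitrarily close to this has high probability from an open set of priors.

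The equilibrium curve passes through the Nash returns and also through $(35,\,45-5\sqrt{13})$. By Proposition 5, sufficiently optimistic competitors can converge near the latter point. The entrant then earns about 35 in the long run, although a mixed strategy would guarantee him $260/7\approx37.14$.

EXAMPLE 2. In Matching Pennies, let all shocks have variance $\sigma^2$. At the Nash point the weights $\lambda_k$ have a common value $\lambda$, so $v=\sqrt2\lambda\sigma$ and $\Lambda=2\sqrt2\lambda$. The critical degree of optimism is therefore $\kappa^*=\sigma/2$. Below it, convergence of the outcome frequencies to the Nash distribution has probability zero from every prior.

EXAMPLE 3. The shocks cannot be omitted from Corollary 1.1. The following Prisoner's Dilemma has no feud.

| | $C$ | $D$ |
|---|---|---|
| $C$ | 0, 1 | −2, 2 |
| $D$ | 1, −1 | −1, 0 |

Let the returns be certain and the players myopic. Give the row player $(n_0,n_0Q_0)=(1,1)$ for $C$ and $(3,2)$ for $D$. Give the column player $(2,2)$ for $C$ and $(3/2,1)$ for $D$. Direct substitution shows that play repeats $CC,DC,DD$ forever. After $k$ rounds, both players assess $C$ at $1/(k+1)$ and $D$ at $2/(2k+3)$. Independent shocks of any positive variance destroy this cycle.

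## 5. Summary

We have examined Bayesian competitors who believe that their own decisions affect what their opponents do. For two players with bounded returns and independent nondegenerate shocks, settlement is guaranteed exactly when their ordinal preferences contain no feud. In $2\times2$ and two-person constant-sum games, the alternative to settlement is perpetual fluctuation of the outcome frequencies. In $2\times2$ feuds, optimism above an explicit threshold permits convergence, and the completely mixed limits are dependency equilibria.

Several questions remain. For feuds of length greater than four, our converse uses specially chosen return laws, and the exact criterion for a fixed continuous law may be different. We have not shown that unsettled play has divergent frequencies in every two-person game, nor treated the boundary case $\kappa=\kappa^*$. For three or more players, Proposition 2 gives only a sufficient condition for settlement.
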